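\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Fr\'echet derivatives for cone-convex functions]{On Fr\'echet derivatives and affine approximation for cone-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend Asplund's differentiability theorem to functions which are convex with respect to a cone $K$, without any lattice structure. The theorem holds on a Banach space $X$ for all cones with a lower $q$-estimate if and only if $X$ is Asplund and all operators from $X$ to $\ell_q$ are compact. For a normal cone in a space of finite cotype, it holds on all Asplund spaces if and only if weakly null sequences in $K$ are norm null. For every closed pointed cone and every infinite-dimensional $X$, we determine when Lipschitz $K$-convex functions have the uniform approximation by affine property.
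\end{abstract}

\subjclass[2020]{Primary 46G05; Secondary 46B20, 46B40}
\keywords{Fr\'echet derivative, cone-convex mappings, normal cone, Asplund space, affine approximation}

\maketitle

\section{Introduction}
Descent methods and optimality conditions for cone-convex functions rest on linearization, and one would like the error to be small uniformly in the direction. For real-valued functions this is Asplund's theorem: a continuous convex function on a reflexive space, or on a space with separable dual, is Fr\'echet differentiable on a dense $G_\delta$ set. For vector-valued functions the theorem fails already in Hilbert space. The function $(x_n)\mapsto(|x_n|)$ on $\ell_2$ is convex for the usual cone and has all directional derivatives, but it is nowhere Fr\'echet differentiable.

Directional derivatives of a $K$-convex function $F:X\to Y$ exist when $K$ is normal and $Y$ is weakly sequentially complete (see \cite{valadier}). Le\'sniewski \cite{lesniewski} identified subspaces of $Y$ isomorphic to $c_0$ as an obstruction to their existence. We ask for the obstruction to Fr\'echet derivatives. Call $(X,K)$ an \emph{Asplund pair} if every continuous $K$-convex function on an open convex subset of $X$ is Fr\'echet differentiable on a dense $G_\delta$ set. The two results closest to ours are sufficient conditions.

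\begin{theorem}[Borwein \cite{borwein82}; see also \cite{bl}]\label{borwein}
If $X$ is an Asplund space and the closed cone $K$ has a bounded base, then $(X,K)$ is an Asplund pair.
\end{theorem}

\begin{theorem}[Vesel\'y and Zaj\'\i\v cek \cite{vz}]\label{vz}
If the space of operators $L(X,Y)$ is separable and decreasing sequences in the closed cone $K$ converge, then every continuous $K$-convex function from $X$ to $Y$ is Fr\'echet differentiable outside a $\Gamma$-null angle-small set.
\end{theorem}

Versions of Theorem \ref{vz} for some nonseparable domains are in \cite{crz}. Kirov \cite{kirov} and Borwein \cite{borwein86} treated order-bounded functions.

The quantitative form of the question asks whether a Lipschitz function on the unit ball is almost affine on some ball whose radius depends only on the error. This is the \emph{uniform approximation by affine property} (UAAP). Without convexity the answer is known.

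\begin{theorem}[Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{bjlps}]\label{bjlps}
Lipschitz functions between two nonzero Banach spaces have the UAAP if and only if one of the spaces is finite-dimensional and the other is superreflexive.
\end{theorem}

We show that both questions are governed by \emph{lower $q$-estimates}, that is, by inequalities $(\sum\|y_i\|^q)^{1/q}\le M\|\sum y_i\|$ for $y_i\in K$. Every normal cone in a space of finite cotype satisfies one. (Finite cotype is the local form of the absence of $c_0$.) We prove the following.
\begin{itemize}
\item $(X,K)$ is an Asplund pair for all cones with a lower $q$-estimate if and only if $X$ is Asplund and all operators $X\to\ell_q$ are compact (Theorem \ref{main1}). The case $q=1$ gives Theorem \ref{borwein}.
\item A given cone with some lower estimate forms an Asplund pair with every Asplund space if and only if its weakly null sequences are norm null. For each cone with a lower estimate we also find the critical exponent for the domains $\ell_p$ (Theorem \ref{main2}).
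\item For any nonzero closed pointed cone $K$ and any infinite-dimensional $X$, Lipschitz $K$-convex functions have the UAAP if and only if, for some $q<p$, the space $X$ is superreflexive of type $p$ and $K$ satisfies a lower $q$-estimate (Theorem \ref{main3}).
\end{itemize}
For instance, both generic Fr\'echet differentiability and the UAAP hold for functions from Hilbert space into the Schatten class $S_q$, $1<q<2$, which are convex in the operator order. None of Theorems \ref{borwein}--\ref{bjlps} applies to them.

Section 2 fixes notation and collects the linear results we need. Section 3 treats normal cones and lower estimates. Section 4 contains the constructions behind the proofs; the new ideas are in Propositions \ref{chain} and \ref{domination}. The main results are stated and proved in Section 5.

\section{Notation and preliminaries}
Throughout, $X$ and $Y$ are real Banach spaces, $U\subset X$ is open and convex, $B(x,r)$ is a closed ball and $B_X=B(0,1)$. Operators are bounded and linear. A \emph{cone} is a closed convex cone $K\subset Y$ with $K\ne\{0\}$ and $K\cap(-K)=\{0\}$. We write $y\le z$ if $z-y\in K$, and
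$$K^*=\{\phi\in Y^*:\phi\ge0\text{ on }K\},\qquad B^+=K^*\cap B_{Y^*}.$$

\begin{definition}
A function $F$ from a convex subset of $X$ to $Y$ is \emph{$K$-convex} if $F(\lambda x+(1-\lambda)x')\le\lambda F(x)+(1-\lambda)F(x')$ for all $x,x'$ and $\lambda\in[0,1]$. Equivalently, $\phi\circ F$ is convex for all $\phi\in K^*$.
\end{definition}

For such $F$ the quotient $(F(x+tv)-F(x))/t$ is nondecreasing in $t\ne0$. For $t>0$ put
$$\Delta_tF(x;v)=\frac{F(x+tv)+F(x-tv)-2F(x)}{t},\qquad \omega_F(x,t)=\sup_{v\in B_X}\|\Delta_tF(x;v)\|.$$
Then $0\le\Delta_sF(x;v)\le\Delta_tF(x;v)$ for $0<s\le t$. If $F$ is $1$-Lipschitz, then
\begin{equation}\label{cont}
|\omega_F(x,t)-\omega_F(x',t)|\le4\|x-x'\|/t.
\end{equation}

The space $X$ is \emph{Asplund} if $(X,[0,\infty))$ is an Asplund pair. Reflexive spaces and closed subspaces of Asplund spaces are Asplund, while $\ell_1$ is not (see \cite{phelps}). For type and cotype we refer to \cite{ak}.

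\begin{lemma}\label{lq}
Let $1\le q<\infty$, and consider the condition
\begin{equation}\label{wq}
\Big(\sum_n|x_n^*(x)|^q\Big)^{1/q}\le C\|x\|\quad\text{for all }x\in X.
\end{equation}
\begin{enumerate}[(a)]
\item There is a noncompact operator $X\to\ell_q$ if and only if some infinite sequence with $\|x_n^*\|\ge1$ satisfies \eqref{wq} for some $C$.
\item If $X$ has type $p$ with constant $T$, and $x_1^*,\dots,x_N^*$ of norm greater than $\eps$ satisfy \eqref{wq}, then $\eps N^{1/q}\le CTN^{1/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Such a sequence defines the noncompact operator $x\mapsto(x_n^*(x))$. Conversely, if $S:X\to\ell_q$ is noncompact, there are norm-one functionals $g_n$ on $\ell_q$ with disjoint finite supports and $\inf\|S^*g_n\|>0$. Take a multiple of the sequence $\{S^*g_n\}$.

(b) Choose $u_n\in B_X$ with $x_n^*(u_n)>\eps$, and let $v=\sum\theta_nu_n$ with independent random signs $\theta_n$. Since $\mathbb E\,\theta_nx_n^*(v)=x_n^*(u_n)$, Jensen's inequality gives $\eps N^{1/q}\le C\,\mathbb E\|v\|\le CTN^{1/p}$.
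\end{proof}

The following classical facts are needed only for the UAAP.

\begin{theorem}\label{facts}
Let $X$ be infinite-dimensional.
\begin{enumerate}[(a)]
\item {\rm(\cite{james})} If $X$ is not superreflexive, there is $\theta>0$ such that for each $n$ one can find $x_s^*\in B_{X^*}$, indexed by binary words of length $|s|\le n$, with $x_s^*=\frac12(x_{s0}^*+x_{s1}^*)$ and $\|x_{s0}^*-x_{s1}^*\|\ge\theta$ for $|s|<n$.
\item {\rm(\cite{pisier75})} If $X$ is superreflexive, there are $\sigma\in(1,2]$, $C_0>0$ and an equivalent norm such that $\|x+h\|^\sigma+\|x-h\|^\sigma\le2\|x\|^\sigma+C_0\|h\|^\sigma$ for all $x,h$.
\item {\rm(\cite{mp,pisier82})} Let $X$ be superreflexive and let $p$ be the supremum of its types. Then $1<p\le2$, and for each $n$ there are norm-one $x_1^*,\dots,x_n^*$ with $(\sum|x_i^*(x)|^p)^{1/p}\le2\|x\|$ for all $x$.
\end{enumerate}
\end{theorem}

In (c), Pisier's duality theorem shows that the infimum of the cotypes of $X^*$ is the conjugate exponent $p'$, and by the Maurey--Pisier theorem $\ell_{p'}$ is finitely representable in $X^*$.

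\section{Normal cones and lower estimates}
A cone is \emph{normal} if, for some $C$, $0\le y\le z$ implies $\|y\|\le C\|z\|$. By the Hahn--Banach theorem, $\sup_{\phi\in B^+}\phi(y)=\inf\{\|z\|:z\ge y\}$. So if $\sup_{\phi\in B^+}|\phi(y)|<1$, then $y$ lies between two vectors of $B_Y$, and normality gives $\|y\|\le1+2C$. Our main results are invariant under equivalent renormings. Therefore, \emph{whenever $K$ is normal, we assume that}
\begin{equation}\label{norm}
\|y\|=\sup_{\phi\in B^+}|\phi(y)|\quad\text{for all }y\in Y.
\end{equation}
Then $-z\le y\le z$ implies $\|y\|\le\|z\|$, and $Y^*=K^*-K^*$.

\begin{lemma}\label{rho}
Let $K$ be normal and let $F:U\to Y$ be continuous and $K$-convex. Then $F$ is locally Lipschitz, the function $\rho_F(x)=\lim_{t\downarrow0}\omega_F(x,t)$ is upper semicontinuous, and $F$ is Fr\'echet differentiable at $x$ if and only if $\rho_F(x)=0$.
\end{lemma}
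\begin{proof}
The convex functions $\phi\circ F$, $\phi\in B^+$, are locally uniformly bounded. Hence they are locally equi-Lipschitz, and $F$ is locally Lipschitz by \eqref{norm}. Since $\omega_F(x,t)$ is nondecreasing in $t$, semicontinuity follows from \eqref{cont}.

Differentiability clearly implies $\rho_F(x)=0$. Conversely, let $\rho_F(x)=0$. For $0<|s|\le t$,
$$0\le\frac{F(x+tv)-F(x)}t-\frac{F(x+sv)-F(x)}s\le\Delta_tF(x;v).$$
So the difference quotients have a two-sided limit, uniformly in $v\in B_X$. The limit is homogeneous, odd and $K$-convex in $v$, hence linear, and it is bounded.
\end{proof}

By Baire's theorem we obtain, for normal $K$,
\begin{equation}\label{baire}
\begin{gathered}
\text{if $(X,K)$ is not an Asplund pair, then $\rho_F>\eps$ on a ball}\\
\text{for some continuous $K$-convex $F$ and some $\eps>0$.}
\end{gathered}
\end{equation}
When $Y$ is separable, we fix a weak$^*$ dense sequence $\{\psi_j\}$ in $B^+$ and put $\phi_K=\sum_j2^{-j}\psi_j$. As $0\le\psi_j\le2^j\phi_K$ on $K$, Lemma \ref{rho} shows that every $\psi_j\circ F$ is Fr\'echet differentiable wherever $\phi_K\circ F$ is.

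\begin{definition}
Let $1\le q<\infty$. A cone $K$ satisfies a \emph{lower $q$-estimate} if there is $M$ such that
\begin{equation}\label{lower}
\Big(\sum_{i=1}^N\|y_i\|^q\Big)^{1/q}\le M\Big\|\sum_{i=1}^Ny_i\Big\|\quad\text{for all }N\text{ and }y_1,\dots,y_N\in K.
\end{equation}
It satisfies a \emph{lower estimate} if this holds for some $q<\infty$.
\end{definition}

Such a cone is normal. Moreover, every norm-bounded decreasing net converges, since otherwise it has infinitely many successive differences with norms bounded below, contrary to \eqref{lower}.

\begin{example}\label{examples}
A cone with a bounded base satisfies a lower $1$-estimate. Every normal cone in a space of cotype $q$ satisfies a lower $q$-estimate, because $\|\sum\pm y_i\|\le\|\sum y_i\|$. The exponent of a cone can be better than the cotype of the space. The cone $S_q^+$ of positive operators in the self-adjoint part of $S_q$ satisfies a lower $q$-estimate for each $q\ge1$, by McCarthy's inequality $\operatorname{tr}(A+B)^q\ge\operatorname{tr}A^q+\operatorname{tr}B^q$ for $A,B\ge0$ (see \cite{mccarthy}).
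\end{example}

The next lemma is known (see \cite{feldman,borwein84}). We recall the argument.

\begin{lemma}\label{subgr}
Let $K$ satisfy a lower estimate, let $F:U\to Y$ be continuous and $K$-convex, and let $x\in U$. There is an operator $S:X\to Y$ with $Sh\le F(x+h)-F(x)$ whenever $x+h\in U$.
\end{lemma}
\begin{proof}
The directional derivative $P(v)=F'(x;v)$ exists, is sublinear and satisfies $\|P(v)\|\le L\|v\|$ for some $L$. Each sublinear $S\le P$ satisfies $-P(-v)\le S(v)\le P(v)$. Since bounded decreasing nets converge, Zorn's lemma gives a minimal such $S$. For $a\in X$, the decreasing limit $S_a(v)=\lim_{s\to\infty}(S(v+sa)-sS(a))$ is sublinear and $S_a\le S$. Hence $S(-a)=S_a(-a)=-S(a)$, and $S$ is linear. It is bounded by normality.
\end{proof}

Suppose that $K$ is normal, $y_i\in K$, and $\|\sum_{i\in A}y_i\|\le R|A|^{1/p}$ for all finite sets $A$. Let $\{a_i^*\}$ be the decreasing rearrangement of $\{|a_i|\}$. Summation by parts and the bound $i^{1/p}-(i-1)^{1/p}\le i^{1/p-1}$ give, for $r\ge1$,
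\begin{equation}\label{abel}
\Big\|\sum_{i=1}^Na_iy_i\Big\|\le R\sum_{i=1}^Na_i^*\,i^{1/p-1}\le R\|a\|_r\sum_{i=1}^Ni^{1/p-1/r-1}.
\end{equation}

The following is a variant for cones of the Maurey--Pisier theorem \cite{mp}.

\begin{proposition}\label{dich}
Let $1<p\le2$ and suppose that a cone $K$ satisfies no lower $q$-estimate with $q<p$. Then for every $n$ there are $y_1,\dots,y_n\in K$ such that $\|\sum a_iy_i\|\le4\|a\|_p$ for all $a\in\mathbb R^n$, and $\|\sum a_iy_i\|\ge\max a_i$ for all $a\ge0$.
\end{proposition}
\begin{proof}
Case 1: $K$ is not normal. Choose $0\le u_k\le w_k$ with $\|u_k\|=1$ and $\sum\|w_k\|<\infty$. As $K^*$ separates points, the only possible weak cluster point of $\{u_k\}$ is $0$. By Theorem 1.5.6 of \cite{ak} we may assume that $\{u_k\}$ is a basic sequence. Its coefficient functionals are bounded by some $C$, so
$$e+C\|e\|\sum_{k\ge l}w_k\in K\quad\text{for all }e\in\operatorname{span}\{u_k:k\ge l\}.$$
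By Dvoretzky's theorem this span contains $e_1,\dots,e_n$ with $2\|a\|_2\le\|\sum a_ie_i\|\le3\|a\|_2$. If $l$ is large, there are $y_i\in K$ with $\|y_i-e_i\|\le1/n$, and they have the required properties.

Case 2: $K$ is normal. Suppose that the conclusion fails for some $n$, necessarily $n\ge2$. Then any $n$ norm-one vectors of $K$ admit $a\ge0$ with $\|\sum a_iy_i\|>2\|a\|_p$. Apply this repeatedly to normalized blocks. We find that any $n^k$ norm-one vectors of $K$ admit $a\ge0$ with $\|\sum a_iy_i\|>2^k\|a\|_p$. By \eqref{abel} with $r=p$, they admit a nonempty set $A$ with
\begin{equation}\label{gain}
\Big\|\sum_{i\in A}y_i\Big\|\ge R_k|A|^{1/p},\qquad R_k=\frac{2^k}{1+k\ln n}.
\end{equation}
Let $\lambda(N)$ be the infimum of $\|y_1+\dots+y_N\|$ over $y_i\in K$ with $\|y_i\|\ge1$, or equivalently with $\|y_i\|=1$. The function $\lambda$ is nondecreasing and $\lambda(NN')\ge\lambda(N)\lambda(N')$. Put $\mu(N)=\lambda(N)^p/N$.

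Let $N$ be large and $2n^k\le N<2n^{k+1}$, so that $R_k>1$. Given $N$ norm-one vectors of $K$, remove sets satisfying \eqref{gain} until fewer than $N/2$ indices remain. Each removed set has at least two elements. Sort the sets by dyadic size. We obtain a number $s$ and $m<N$ disjoint sets with sizes in $[s,2s)$ such that $2sm\ge N/(2\log_2N)$. Hence
$$\Big\|\sum_{i=1}^Ny_i\Big\|^p\ge R_k^p\,s\,\lambda(m)^p\ge\frac{R_k^p}{4\log_2N}\,N\mu(m).$$
Thus $\mu(N)\ge\theta_N\min_{m<N}\mu(m)$ for large $N$, where $\theta_N\to\infty$. It follows first that $\inf\mu>0$ and then that $\mu(N)\to\infty$. So $\lambda(N_0)=N_0^\alpha$ for some $N_0\ge2$ and $\alpha\in(1/p,1]$, and therefore $\lambda(N)\ge cN^\alpha$ for all $N$, with $c>0$.

If $y_i\in K$ are arranged by decreasing norms, we get $c\,i^\alpha\|y_i\|\le\|\sum_jy_j\|$. This gives a lower $q$-estimate for every $q\in(1/\alpha,p)$, a contradiction.
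\end{proof}

\section{Constructions for cone-convex functions}
Our counterexamples are modelled on the absolute value in $\ell_2$.

\begin{lemma}\label{diag}
Let $\{y_n\}\subset K$ be a finite or infinite sequence with $\|\sum a_ny_n\|\ge\max a_n$ for finitely supported $a\ge0$. Let $\|x_n^*\|\ge1$, and suppose that
$$F(x)=\sum_n|x_n^*(x)|\,y_n$$
converges for each $x\in X$. Then $F$ is $K$-convex and $\omega_F(x,t)\ge2-2\inf_n|x_n^*(x)|/t$. If the sequence is infinite, $F$ is nowhere Fr\'echet differentiable.
\end{lemma}
\begin{proof}
We have $\Delta_tF(x;v)=2\sum_n(|x_n^*(v)|-|x_n^*(x)|/t)^+y_n$. If the sequence is infinite, convergence of the series forces $x_n^*(x)\to0$.
\end{proof}

The hypothesis on $\{y_n\}$ holds for any norm-one vectors in a normal cone. We now go in the opposite direction and recover functionals $x_n^*$ and vectors $y_n$ from an arbitrary nondifferentiable function. The first observation is that a large second difference stays visible at all much larger scales and along all nearby lines.

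\begin{lemma}\label{kink}
Let $K$ be normal and let $D$ be weak$^*$ dense in $B^+$. Let $F$ be $K$-convex and $1$-Lipschitz on $U$, with $B(z,\delta+t)\subset U$ and $\omega_F(z,\delta)>\eps$. Then there are $\phi\in D$ and $x^*\in X^*$ such that $\|x^*\|>\eps$ and
$$\phi(\Delta_tF(x;v))\ge|x^*(v)|-8\delta/t\quad\text{for all }x\in B(z,\delta),\ v\in B_X.$$
\end{lemma}
\begin{proof}
Choose $u\in B_X$ and $\phi\in D$ such that $f=\phi\circ F$ satisfies $\Delta_\delta f(z;u)>\eps$. Let $\xi_\pm\in B_{X^*}$ be subgradients of $f$ at $z_\pm=z\pm\delta u$, and put $x^*=\xi_+-\xi_-$. Then $x^*(u)\ge\Delta_\delta f(z;u)>\eps$. Since $\|x-z_\pm\|\le2\delta$,
$$f(x\pm tv)\ge f(z_\pm)+\xi_\pm(x\pm tv-z_\pm)\ge f(x)\pm t\xi_\pm(v)-4\delta.$$
Add the two inequalities, and then do the same for $-v$.
\end{proof}

We iterate this lemma. After each step we move to a point and a scale at which the function $\phi\circ F$ just used is almost affine.

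\begin{definition}
Let $K$ be normal and let $F$ be $K$-convex and $1$-Lipschitz on $B(z_0,2t_0)$. Let $\eps>0$ and $1\ge\eta_1\ge\eta_2\ge\dots>0$. An \emph{$\eps$-chain} is a finite or infinite sequence $(\phi_n,x_n^*,z_n,t_n)$, $n\ge1$, with the following properties, where $\delta_n=\eta_{n+1}t_n/8$ for $n\ge0$.
\begin{enumerate}[(i)]
\item $\omega_F(z_{n-1},\delta_{n-1})>\eps$, and $\phi_n\in B^+$ and $x_n^*$ satisfy the conclusion of Lemma \ref{kink} for $z=z_{n-1}$, $\delta=\delta_{n-1}$, $t=t_{n-1}$.
\item $\|z_n-z_{n-1}\|\le\delta_{n-1}/2$, $\ 0<t_n\le\delta_{n-1}$, and $\omega_{\phi_n\circ F}(z_n,t_n)\le\eta_n/2$.
\end{enumerate}
\end{definition}

The balls $B(z_n,\delta_n)$ decrease, so all points involved lie in the interior of $B(z_0,2t_0)$.

\begin{proposition}\label{chain}
If $K$ satisfies \eqref{lower}, then every $\eps$-chain of length $N$ satisfies
$$\Big(\sum_{n=1}^N|x_n^*(v)|^q\Big)^{1/q}\le2M+2\sum_{n=1}^N\eta_n\quad\text{for all }v\in B_X.$$
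\end{proposition}
\begin{proof}
The point $x=z_N$ lies in $B(z_n,\delta_n)$ for $0\le n\le N$. Put
$$m_n=\Delta_{t_{n-1}}F(x;v)-\Delta_{t_n}F(x;v)\in K.$$
By (i), $\phi_n(\Delta_{t_{n-1}}F(x;v))\ge|x_n^*(v)|-\eta_n$. By (ii) and \eqref{cont}, $\phi_n(\Delta_{t_n}F(x;v))\le\eta_n/2+4\delta_n/t_n\le\eta_n$. Hence $|x_n^*(v)|\le\|m_n\|+2\eta_n$. On the other hand $\sum m_n\le\Delta_{t_0}F(x;v)$, and the last vector has norm at most $2$. Now apply \eqref{lower}.
\end{proof}

The next proposition recovers the vectors $y_n$. It says that second differences in suitable directions $u_n$ add up as if they were the images of the $u_n$ under one operator.

\begin{proposition}\label{domination}
Let $K$ satisfy a lower estimate and let $X$ contain no copy of $\ell_1$. Let $F:U\to Y$ be continuous and $K$-convex. Suppose that $\phi\circ F$ is Fr\'echet differentiable at $x$ for all $\phi$ in a weak$^*$ dense set $D\subset B^+$. Let $\nu$ be either the norm of $Y$ or an element of $B^+$, and suppose that
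$$\lim_{t\downarrow0}\sup_{v\in B_X}\nu(\Delta_tF(x;v))>0.$$
Then there are weakly null sequences $\{u_n\}\subset B_X$ and $\{y_n\}\subset K\cap B_Y$ such that $\inf\nu(y_n)>0$ and
\begin{equation}\label{dom}
\Big\|\sum_{n=j}^la_ny_n\Big\|\le\Big\|\sum_{n=j}^la_nu_n\Big\|+2^{-j}
\end{equation}
whenever $j\le l$, $a_n\ge0$ and $\sum a_n\le1$.
\end{proposition}
\begin{proof}
After translating and rescaling, we may assume that $x=0$ and that
$$H(v)=F(v)+F(-v)-2F(0)$$
is defined and $1$-Lipschitz on $2B_X$. The function $H$ is even and $K$-convex, takes values in $K$, and $H(0)=0$. For $0<t\le1$ put $G_t(v)=H(tv)/t=\Delta_tF(0;v)$. Let $q$ and $M$ be as in \eqref{lower}.

\smallskip
Step 1. We choose the sequences. For fixed $v$, the vectors $G_t(v)$ decrease as $t\downarrow0$, so they converge in norm. The limit is annihilated by $D$, so it is $0$.

There are $\eps>0$, $v_n\in B_X$ and $1/4\ge s_n\downarrow0$ with $\nu(G_{s_n}(v_n))\ge3\eps$. By Rosenthal's $\ell_1$ theorem \cite{rosenthal} we may assume that $\{v_n\}$ is weakly Cauchy. For each $n$ choose $m>n$ with $\|G_{2s_m}(v_n)\|\le\eps$, and put
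$$u_n=(v_m-v_n)/2,\qquad t_n=4s_m,\qquad y_n=G_{t_n}(u_n).$$
Then $\{u_n\}$ is weakly null, $t_n\to0$ and $y_n\in K\cap B_Y$. Since $s_mv_m$ is the midpoint of $2s_mv_n$ and $t_nu_n$, we have $G_{s_m}(v_m)\le G_{2s_m}(v_n)+2y_n$. Thus $\nu(y_n)\ge\eps$.

We shall obtain \eqref{dom} for a subsequence. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $A\in\mathcal U$ let $C_A$ be the convex hull of $\{0\}\cup\{u_m:m\in A\}$.

\smallskip
Step 2. \emph{For each $\beta>0$ there is $\tau\in(0,1]$ such that $\lim_{m\to\mathcal U}\phi(G_\tau(u_m))<\beta$ for all $\phi\in D$.}

Suppose not. Starting from $\tau_0=1$, choose alternately $\phi_i\in D$ and $\tau_i\in(0,\tau_{i-1})$ such that
$$\lim_{m\to\mathcal U}\phi_i(G_{\tau_{i-1}}(u_m))\ge\beta,\qquad\sup_{v\in B_X}\phi_i(G_{\tau_i}(v))\le\beta/3.$$
The second choice uses the differentiability of $\phi_i\circ F$. For any $N$ there is then an $m$ for which the vectors $G_{\tau_{i-1}}(u_m)-G_{\tau_i}(u_m)\in K$, $i\le N$, all have norm at least $\beta/3$. Their sum has norm at most $1$. This contradicts \eqref{lower} for large $N$.

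\smallskip
Step 3. \emph{For all $\eta\in(0,1)$ and $t\in(0,1]$ there is $t'\in(0,t]$ with the following property. If $t_n\le t'$, then there is $A\in\mathcal U$ such that}
\begin{equation}\label{add}
\psi(G_t(au_n+w))\ge\psi(G_{t'}(w))+a\psi(y_n)-\eta
\end{equation}
\emph{for all $\psi\in B^+$, $a\in[0,1]$ and $w\in C_A$.}

Put $\gamma=\eta/18$ and choose $N$ with $N^{1/q}\eta>4M$. Let $\tau$ be given by Step 2 for $\beta=\gamma^{2N}$. Put
$$c=\min\{t,\tau\gamma^{2N+1}\},\qquad c_i=\gamma^{2(N-i)}c\quad(1\le i\le N),\qquad t'=c_1.$$
Let $t_n\le t'$, write $u=u_n$, and suppose that no $A$ works.

Start with $A_1=\mathbb N$. Given $A_i\in\mathcal U$, $i\le N$, take $\psi_i$, $a_i$ and $w_i\in C_{A_i}$ which violate \eqref{add}. Write $h_i=\psi_i\circ H$ and $b_i=\psi_i(y_n)\in[0,1]$. Since $t'\le c_i\le t$ and $G_s$ is nondecreasing in $s$,
\begin{equation}\label{small}
h_i(c_iw_i+a_ic_iu)-h_i(c_iw_i)<(a_ib_i-\eta)c_i.
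\end{equation}
The left side is at least $-a_ic_i$, so $a_i>\eta/2>\gamma$. For $s=c_i/\gamma\in[t_n,1]$ we have $H(su)\ge sy_n$, and hence
\begin{equation}\label{large}
h_i(c_iw_i+(c_i/\gamma)u)-h_i(c_iw_i)\ge b_ic_i/\gamma-2c_i.
\end{equation}
Choose $\phi_i\in D$ such that $f_i=\phi_i\circ H$ satisfies
\begin{equation}\label{near}
|f_i(c_iw_i+su)-h_i(c_iw_i+su)|\le\gamma c_i\quad\text{for }s\in\{0,a_ic_i,c_i/\gamma\}.
\end{equation}
By Step 2 the set $A_{i+1}=\{m\in A_i:f_i(\tau u_m)<\beta\tau\}$ belongs to $\mathcal U$, and the induction continues.

Put $z=\sum_{j=1}^Nc_jw_j$. We claim that
\begin{equation}\label{line}
|f_i(z+su)-h_i(c_iw_i+su)|\le3\gamma c_i\quad\text{for }s\in\{0,a_ic_i,c_i/\gamma\}.
\end{equation}
Let $\zeta=c_iw_i+su$, $z'=\sum_{j>i}c_jw_j$ and $R=\tau/(2c)\ge1$. Since $\sum_jc_j\le2c$, we have $Rz'\in\tau C_{A_{i+1}}$, so $f_i(\pm Rz')\le\beta\tau$. Also $\|\zeta\|\le2c_i/\gamma\le1$. The function $f_i$ is convex, nonnegative and $1$-Lipschitz. Therefore
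\begin{align*}
f_i(\zeta\pm z')-f_i(\zeta)&\le\frac{f_i(\zeta\pm Rz')}{R}\le\frac{\beta\tau+\|\zeta\|}{R}\\
&\le2\gamma^2c_1+4\gamma^{2N}c_i\le\gamma c_i.
\end{align*}
As $f_i(\zeta+z')+f_i(\zeta-z')\ge2f_i(\zeta)$, it follows that $|f_i(\zeta+z')-f_i(\zeta)|\le\gamma c_i$. Finally, $\|\sum_{j<i}c_jw_j\|\le\gamma c_i$. Together with \eqref{near} this proves \eqref{line}.

The quotient $Q(s)=(H(z+su)-H(z))/s$ is nondecreasing in $s$ and has norm at most $1$. By \eqref{small}, \eqref{large} and \eqref{line},
$$\phi_i(Q(a_ic_i))\le b_i-\frac{\eta-6\gamma}{a_i}\le b_i-\eta+6\gamma,\qquad\phi_i(Q(c_i/\gamma))\ge b_i-3\gamma.$$
So each of the $N$ vectors $Q(c_i/\gamma)-Q(a_ic_i)\in K$ has norm at least $\eta/2$. The intervals $[a_ic_i,c_i/\gamma]$ do not overlap, because $c_i/\gamma=\gamma c_{i+1}<a_{i+1}c_{i+1}$. Hence the sum of these vectors has norm at most $2$. This contradicts \eqref{lower} and the choice of $N$.

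\smallskip
Step 4. Let $r_0=1$ and $E_0=\mathbb N$. Apply Step 3 successively with $t=r_{k-1}$ and $\eta=2^{-k-1}$. We obtain numbers $r_k$, increasing indices $n_k\in E_{k-1}$ and sets $E_k\in\mathcal U$, $E_k\subset E_{k-1}$, such that
$$\psi(G_{r_{k-1}}(au_{n_k}+w))\ge\psi(G_{r_k}(w))+a\psi(y_{n_k})-2^{-k-1}$$
for $\psi\in B^+$, $a\in[0,1]$ and $w\in C_{E_k}$. Take $a=a_k$ and $w=\sum_{i=k+1}^la_iu_{n_i}$, and sum over $k=j,\dots,l$. The result is
$$\Big\|\sum_{k=j}^la_ku_{n_k}\Big\|\ge\psi\Big(G_{r_{j-1}}\Big(\sum_{k=j}^la_ku_{n_k}\Big)\Big)\ge\psi\Big(\sum_{k=j}^la_ky_{n_k}\Big)-2^{-j}.$$
By \eqref{norm} this is \eqref{dom} for the subsequence, which we relabel. By \eqref{dom} and Mazur's theorem, every subsequence of $\{y_n\}$ has convex combinations of arbitrarily small norm. Thus $\{y_n\}$ is weakly null.
\end{proof}

\section{Main results}
We first determine the domains on which Asplund's theorem holds for all cones with a given lower estimate.

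\begin{theorem}\label{main1}
Let $X$ be a Banach space and $1\le q<\infty$. The following are equivalent.
\begin{enumerate}
\item $X$ is Asplund and every operator from $X$ to $\ell_q$ is compact.
\item $(X,K)$ is an Asplund pair for every cone $K$ with a lower $q$-estimate.
\end{enumerate}
Moreover, suppose that every operator from $X$ to $\ell_q$ is compact and that $K$ is such a cone in a separable space. Then each continuous $K$-convex function $F$ on $U$ is Fr\'echet differentiable at exactly the same points as the real convex function $\phi_K\circ F$.
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). Suppose that $(X,K)$ is not an Asplund pair. By \eqref{baire} and rescaling, there is a $1$-Lipschitz $K$-convex $F$ with $\rho_F>\eps$ on a ball $B(z_0,2t_0)$. We construct an infinite $\eps$-chain with $\eta_n=2^{-n}$. Condition (i) can always be met by Lemma \ref{kink}, since $\omega_F\ge\rho_F$. For (ii), use the Asplund property to choose $z_n\in B(z_{n-1},\delta_{n-1}/2)$ at which $\phi_n\circ F$ is Fr\'echet differentiable, and then take $t_n$ small. By Proposition \ref{chain} the functionals $x_n^*$ satisfy \eqref{wq}. Since $\|x_n^*\|>\eps$, Lemma \ref{lq} gives a noncompact operator into $\ell_q$.

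For the last assertion, suppose that $\phi_K\circ F$ is Fr\'echet differentiable at $x$ and $\rho_F(x)>0$. The same construction works with $z_n=x$ for all $n$ and $\phi_n\in\{\psi_j\}$, and it again gives a noncompact operator. The converse implication is immediate.

(2)$\Rightarrow$(1). The cone $[0,\infty)$ shows that $X$ is Asplund. If there is a noncompact operator into $\ell_q$, take $x_n^*$ from Lemma \ref{lq} and let $y_n$ be the unit vectors of $\ell_q$. The function of Lemma \ref{diag} is then Lipschitz, convex for the usual cone, and nowhere Fr\'echet differentiable.
\end{proof}

If $X^*$ is separable, we may replace $Y$ by the closed span of $F(U)$. The exceptional set in (2) is then that of a single real convex function. In particular it is angle-small \cite{pz} and $\Gamma$-null \cite{lp}, as in Theorem \ref{vz}.

\begin{example}
The diagonal matrices in $S_q$ form a copy of $\ell_q$ with its usual order. So $(X,S_q^+)$ is an Asplund pair if and only if $X$ satisfies condition (1). By Lemma \ref{lq} this includes all Asplund spaces of type $p>q$. If $X=\ell_2$ and $1<q<2$, the cone has no bounded base and $L(X,S_q)$ is not separable.
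\end{example}

When all normal cones are considered at once, as in \cite{lesniewski}, the obstruction is again a copy of $c_0$, now in the space of operators.

\begin{corollary}
Let $Y$ have cotype $q<\infty$ and contain a copy of $\ell_q$. (This covers $L_r[0,1]$ and $S_r$ for $1\le r<\infty$.) Then $(X,K)$ is an Asplund pair for every normal cone $K\subset Y$ if and only if $X$ is Asplund and $L(X,Y)$ has no subspace isomorphic to $c_0$.
\end{corollary}
\begin{proof}
We show that both conditions are equivalent to (1) of Theorem \ref{main1}. Each of them implies that $X$ is Asplund. Suppose that there is a noncompact operator $X\to\ell_q$. Take $x_n^*$ from Lemma \ref{lq} and $\{y_n\}\subset Y$ equivalent to the basis of $\ell_q$. The operators $x_n^*\otimes y_n$ span $c_0$. The cone generated by $\{y_n\}$ is normal, and by the proof above it does not form an Asplund pair with $X$.

Now assume (1). All normal cones form Asplund pairs with $X$, by Example \ref{examples} and Theorem \ref{main1}. If $\{T_n\}\subset L(X,Y)$ were equivalent to the basis of $c_0$, cotype would give $\sum\|T_nx\|^q\le C\|x\|^q$. Choosing $y_n^*\in B_{Y^*}$ with $\|T_n^*y_n^*\|\ge\|T_n\|/2$, we would contradict (1) by Lemma \ref{lq}.
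\end{proof}

We turn to individual cones. Call $\{y_n\}$ a \emph{$p$-Banach--Saks sequence} if $\|\sum_{n\in A}y_n\|\le C|A|^{1/p}$ for some $C$ and all finite sets $A$. Let $b(K)$ be the supremum of those $p\ge1$ for which $K$ contains an infinite $p$-Banach--Saks sequence of norm-one vectors.

\begin{theorem}\label{main2}
Let $K$ satisfy a lower estimate; for example, let $K$ be any normal cone in a space of finite cotype.
\begin{enumerate}[(a)]
\item $(X,K)$ is an Asplund pair for every Asplund space $X$ if and only if every weakly null sequence in $K$ is norm null. If this fails, there is a Lipschitz $K$-convex function on a reflexive space which is nowhere Fr\'echet differentiable.
\item Let $1<p<\infty$. Then $(\ell_p,K)$ is an Asplund pair if $p>b(K)$, and it is not if $p<b(K)$.
\item Let $X$ be Asplund, $Y$ separable, and $F:U\to Y$ continuous and $K$-convex. Then there is one dense $G_\delta$ subset of $U$ on which all the functions $y^*\circ F$, $y^*\in Y^*$, are Fr\'echet differentiable.
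\end{enumerate}
\end{theorem}
\begin{proof}
Step 1. We prove (c). Let $x$ be a point of Fr\'echet differentiability of $\phi_K\circ F$. Suppose that $\psi\circ F$ is not Fr\'echet differentiable at $x$ for some $\psi\in B^+$. Proposition \ref{domination} with $\nu=\psi$ gives a weakly null sequence with $\inf\psi(y_n)>0$, which is absurd. Since $Y^*=K^*-K^*$, (c) follows.

\smallskip
Step 2. We prove the positive assertions in (a) and (b). Suppose that $X$ is Asplund and $(X,K)$ is not an Asplund pair. By \eqref{baire} there is a Lipschitz $K$-convex $F$ on a ball $B(x_0,2r)$ with $\rho_F>\eps$ on the interior $V$ of $B(x_0,r)$. By induction, construct a countable $\mathbb Q$-linear subspace $Z\ni x_0$ such that, for each $z\in Z\cap V$ and each rational $t\in(0,r)$, some $v\in Z\cap B_X$ satisfies $\|\Delta_tF(z;v)\|>\eps$.

Let $F_0$ be the restriction of $F$ to $X_0=\overline Z$. By \eqref{cont}, $\rho_{F_0}\ge\eps$ on $V\cap X_0$. The function $F_0$ takes values in a separable closed subspace $Y_0$ and is convex for $K_0=K\cap Y_0$. As $X_0$ is Asplund, $\phi_{K_0}\circ F_0$ is Fr\'echet differentiable at some point of $V\cap X_0$. Apply Proposition \ref{domination} there, with $\nu$ the norm. We get weakly null sequences $\{u_n\}\subset B_X$ and $\{y_n\}\subset K\cap B_Y$ which satisfy \eqref{dom} and $\inf\|y_n\|>0$. This proves sufficiency in (a).

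Inequality \eqref{dom} passes to subsequences. So if $X=\ell_p$, we may assume that $\{u_n\}$ is a $p$-Banach--Saks sequence. Let $|A|=m$ and let $j\ge1$ be least with $2^j\ge m$. Use \eqref{dom} with $a_n=1/m$ for $n\in A$, $n\ge j$, and bound each remaining term by $1$. We obtain
$$\Big\|\sum_{n\in A}y_n\Big\|\le Cm^{1/p}+1+\log_2m.$$
By normality $\{y_n/\|y_n\|\}$ is a $p$-Banach--Saks sequence, so $p\le b(K)$.

\smallskip
Step 3. We construct the counterexamples. Let $\{y_n\}\subset K$ be weakly null with $\|y_n\|=1$. Let $E$ be the completion of the finitely supported sequences under the norm $\|a\|_E=\|\sum|a_n|y_n\|$. The unit vectors $e_n$ form an unconditional basis of $E$. They are weakly null, because each subsequence has convex combinations of arbitrarily small norm. By \cite{dfjp}, every weakly compact set is contained in the image of the unit ball of a reflexive space under an operator. So there are a reflexive $X$ and an operator $J:X\to E$ with $e_n\in J(B_X)$ for all $n$. Apply Lemma \ref{diag} to $x_n^*=e_n^*\circ J$. The resulting function is nowhere Fr\'echet differentiable, and $\|F(x)-F(x')\|\le\|J(x-x')\|_E$. This completes (a).

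If $p<b(K)$, then $K$ contains a $p_1$-Banach--Saks sequence $\{y_n\}$ of norm-one vectors with $p_1>p$. By \eqref{abel}, $\|\sum a_ny_n\|\le C\|a\|_p$. Lemma \ref{diag}, applied to the coordinate functionals of $\ell_p$, completes (b).
\end{proof}

Part (c) is false for general normal cones, as the function $t\mapsto|t-\cdot|$ from $(0,1)$ to $C[0,1]$ shows. We do not settle whether the lower estimate can be replaced by normality in (a), nor the endpoint $p=b(K)$ in (b). For the quantitative problem we have a complete answer, with no hypothesis on the cone.

\begin{theorem}\label{main3}
Let $X$ be an infinite-dimensional Banach space and let $K\subset Y$ be any cone. The following are equivalent.
\begin{enumerate}
\item For each $\eps>0$ there is $r(\eps)>0$ such that, for every $1$-Lipschitz $K$-convex $F:B_X\to Y$, there are a ball $B(x,t)\subset B_X$ with $t\ge r(\eps)$ and a continuous affine $\Lambda:X\to Y$ with $\|F-\Lambda\|\le\eps t$ on $B(x,t)$.
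\item $X$ is superreflexive, and there are $q<p$ such that $X$ has type $p$ and $K$ satisfies a lower $q$-estimate.
\end{enumerate}
In this case one can take $r(\eps)=\eps^{C\eps^{-s}}$ for $\eps<1/2$, where $1/s=1/q-1/p$ and $C$ does not depend on $\eps$.
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). The ball in (1) satisfies $\omega_F(x,t)\le4\eps$.

Suppose that $X$ is not superreflexive. With the notation of Theorem \ref{facts}(a), put
$$f(x)=\max_{|s|\le n}\big(x_s^*(x)-3|s|/n\big).$$
This function is convex and $1$-Lipschitz. For $x\in B_X$ the maximum is attained at a word $s$ with $|s|<n$. Using the word $s0$ at $x+tv$ and the word $s1$ at $x-tv$, we get $\omega_f(x,t)\ge\theta-6/(nt)$. If $y\in K$ has norm one, $\eps=\theta/8$ and $n$ is large, then $F=f(\cdot)y$ contradicts (1). So $X$ is superreflexive.

Let $p_0$ be the supremum of the types of $X$. If (2) fails, then $K$ satisfies no lower $q$-estimate with $q<p_0$. Take $x_1^*,\dots,x_n^*$ from Theorem \ref{facts}(c) and $y_1,\dots,y_n$ from Proposition \ref{dich}. The function $F(x)=\frac18\sum|x_i^*(x)|y_i$ is $1$-Lipschitz, and $\min_i|x_i^*(x)|\le2n^{-1/p_0}$ on $B_X$. By Lemma \ref{diag},
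$$\omega_F(x,t)\ge\tfrac14\big(1-2n^{-1/p_0}/t\big)\quad\text{for }x\in B_X.$$
This contradicts (1) for $\eps=1/32$ and large $n$.

\smallskip
(2)$\Rightarrow$(1). Renorming changes only the constant $C$, so we may use the norm of Theorem \ref{facts}(b).

Step 1. We recall the usual scalar argument. Let $f$ be a real convex $1$-Lipschitz function on $B(z,\delta)$ and let $0<t\le\delta/2$. We claim that
\begin{equation}\label{scalar}
\omega_f(z',t)\le C_1(t/\delta)^{\sigma-1}\quad\text{for some }z'\in B(z,\delta/2),
\end{equation}
where $C_1=4(C_0+2)$. Put $\lambda=2(2/\delta)^{\sigma-1}$ and $g(x)=f(x)-\lambda\|x-z\|^\sigma$. If $\|x-z\|\ge\delta/2$, then $g(x)\le g(z)-\delta/2$. So there is $z'\in B(z,\delta/2)$ with $g(z')\ge\sup g-\lambda t^\sigma$. For $v\in B_X$ it follows that
$$f(z'+tv)+f(z'-tv)-2f(z')\le(2+C_0)\lambda t^\sigma,$$
which gives \eqref{scalar}.

Step 2. Let $T$ be the type $p$ constant of $X$, and let $N$ be the least integer greater than $((2M+2)T/\eps)^s$. Put $z_0=0$, $t_0=1/2$ and $\eta_n=1/N$ for all $n$. By Proposition \ref{chain} and Lemma \ref{lq}(b), $F$ has no $\eps$-chain of length $N$.

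Put $\kappa=(2C_1N)^{-1/(\sigma-1)}\le1/2$. As long as $\omega_F(z_{n-1},\delta_{n-1})>\eps$, we can add an $n$-th term to the chain. Indeed, Lemma \ref{kink} provides $\phi_n$ and $x_n^*$, and \eqref{scalar} provides $z_n$ for $t_n=\kappa\delta_{n-1}$. Therefore $\omega_F(z_n,\delta_n)\le\eps$ for some $n<N$. Here
$$\delta_n=\frac1{16N}\Big(\frac{\kappa}{8N}\Big)^n\ge\eps^{C\eps^{-s}}$$
for a suitable $C$ and all $\eps<1/2$.

Let $x=z_n$ and $t=\delta_n$, and let $S$ be the operator given by Lemma \ref{subgr} at $x$. The two vectors $F(x\pm tv)-F(x)\mp tSv$ belong to $K$, and their sum is $t\Delta_tF(x;v)$. Hence
$$\|F(x+tv)-F(x)-tSv\|\le t\,\omega_F(x,t)\le\eps t\quad\text{for all }v\in B_X.\qedhere$$
\end{proof}

\begin{example}
Let $1<p<\infty$ and $1\le q<\infty$. By Theorem \ref{main1} and Pitt's theorem, $(\ell_p,S_q^+)$ is an Asplund pair if and only if $q<p$. By Theorem \ref{main3}, Lipschitz $S_q^+$-convex functions on $\ell_p$ have the UAAP if and only if $q<\min\{p,2\}$. In contrast with Theorem \ref{bjlps}, both spaces here are infinite-dimensional.
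\end{example}

\begin{thebibliography}{99}

\bibitem{ak} F. Albiac and N. J. Kalton, \emph{Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{bjlps} S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear quotients}, Geom. Funct. Anal. 9 (1999), 1092--1127.

\bibitem{bl} E. M. Bednarczuk and K. Le\'sniewski, \emph{On G\^ateaux differentiability of strongly cone paraconvex vector-valued mappings}, arXiv:1804.02708.

\bibitem{borwein82} J. M. Borwein, \emph{Continuity and differentiability properties of convex operators}, Proc. London Math. Soc. (3) 44 (1982), 420--444.

\bibitem{borwein84} J. M. Borwein, \emph{Subgradients of convex operators}, Math. Operationsforsch. Statist. Ser. Optim. 15 (1984), 179--191.

\bibitem{borwein86} J. M. Borwein, \emph{Generic differentiability of order-bounded convex operators}, J. Austral. Math. Soc. Ser. B 28 (1986), 22--29.

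\bibitem{crz} M. C\'uth, M. Rmoutil and M. Zelen\'y, \emph{On separable determination of $\sigma$-P-porous sets in Banach spaces}, arXiv:1309.2174.

\bibitem{dfjp} W. J. Davis, T. Figiel, W. B. Johnson and A. Pe\l czy\'nski, \emph{Factoring weakly compact operators}, J. Funct. Anal. 17 (1974), 311--327.

\bibitem{feldman} M. M. Fel'dman, \emph{On sufficient conditions for the existence of supporting operators to sublinear mappings}, Sibirsk. Mat. Zh. 16 (1975), 132--138 (in Russian).

\bibitem{james} R. C. James, \emph{Some self-dual properties of normed linear spaces}, Ann. of Math. Studies 69 (1972), 159--175.

\bibitem{kirov} N. K. Kirov, \emph{Generic Fr\'echet differentiability of convex operators}, Proc. Amer. Math. Soc. 94 (1985), 97--102.

\bibitem{lesniewski} K. Le\'sniewski, \emph{On directional derivatives for cone-convex functions}, arXiv preprint, 2017.

\bibitem{lp} J. Lindenstrauss and D. Preiss, \emph{On Fr\'echet differentiability of Lipschitz maps between Banach spaces}, Ann. of Math. 157 (2003), 257--288.

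\bibitem{mp} B. Maurey and G. Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. 58 (1976), 45--90.

\bibitem{mccarthy} C. A. McCarthy, \emph{$c_p$}, Israel J. Math. 5 (1967), 249--271.

\bibitem{phelps} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

\bibitem{pisier75} G. Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. 20 (1975), 326--350.

\bibitem{pisier82} G. Pisier, \emph{Holomorphic semi-groups and the geometry of Banach spaces}, Ann. of Math. 115 (1982), 375--392.

\bibitem{pz} D. Preiss and L. Zaj\'\i\v cek, \emph{Stronger estimates of smallness of sets of Fr\'echet nondifferentiability of convex functions}, Rend. Circ. Mat. Palermo (2) Suppl. 3 (1984), 219--223.

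\bibitem{rosenthal} H. P. Rosenthal, \emph{A characterization of Banach spaces containing $\ell^1$}, Proc. Nat. Acad. Sci. U.S.A. 71 (1974), 2411--2413.

\bibitem{valadier} M. Valadier, \emph{Sous-diff\'erentiabilit\'e de fonctions convexes \`a valeurs dans un espace vectoriel ordonn\'e}, Math. Scand. 30 (1972), 65--74.

\bibitem{vz} L. Vesel\'y and L. Zaj\'\i\v cek, \emph{On differentiability of convex operators}, J. Math. Anal. Appl. 402 (2013), 12--22.

\end{thebibliography}

\end{document}
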